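# Exact Sampling Thresholds for Model-Free Robust Reinforcement Learning under Chi-Square, Cressie–Read and KL Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free algorithms for distributionally robust reinforcement learning (DR-RL) often handle the nonlinear robust Bellman operator by drawing many next states from one state-action pair. We call the largest such batch the *threshold*. Threshold multilevel Monte Carlo needs a threshold of at least $\epsilon^{-2}$, up to logarithms, to make its bias smaller than $\epsilon$. We determine the exact exponent of the smallest threshold that allows an $\epsilon$-optimal robust policy to be learned from polynomially many samples, independently of the number of states, given a realizable value class and a covering data distribution. For the Cressie–Read ball of any order $k>1$, this threshold is $\epsilon^{-2k/(2k-1)}$, which gives $\epsilon^{-4/3}$ for the Chi-square divergence. For the KL divergence with a fixed minimal transition probability, it is $\epsilon^{-1}$. Such batches are too small to estimate even one robust backup to accuracy $\epsilon$. Our algorithm instead verifies a proposed value, and uses the proposal itself to locate the dual variable. With any smaller exponent, every algorithm needs superpolynomially many samples, even under exact robust Bellman completeness.

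## 1 Introduction

A policy trained in a simulator is usually deployed under somewhat different dynamics. DR-RL accounts for this by optimizing the worst-case return over an uncertainty set of transition kernels (Iyengar, 2005; Nilim and El Ghaoui, 2005). Model-based methods estimate the nominal kernel and plan against the estimate. Model-free methods keep only a value function, which makes them the natural candidates for large state spaces.

The obstacle for model-free methods is that a robust backup is nonlinear in the nominal kernel, so one next state does not give an unbiased target. Multilevel Monte Carlo (MLMC) removes the bias with batches of unbounded size (Liu et al., 2022). Wang, Zou and Wang (2024) cap the batch at $n\approx2^{N_{\max}+1}$ draws. Their threshold-MLMC (T-MLMC) estimator uses only $O(\log n)$ draws on average. Its bias, however, is that of the plug-in estimator from $n$ draws.

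In a table, the same pair recurs and its draws accumulate. In a large state space, a pair is typically met once, and every further draw requires restoring the environment to exactly that state. The threshold then measures how much control over the environment the learner must have. In non-robust RL, two draws suffice at every accuracy. This paper asks how large the threshold must be in robust RL, for any algorithm.

### 1.1 Major Contributions

**We give a model-free algorithm whose threshold is polynomially smaller than that of T-MLMC.** It assumes only coverage and realizability of the optimal robust $Q$-function. It needs no model class, no class of dual functions and no Bellman completeness. For Cressie–Read balls its exponent is always below $2$, whereas the exponent required by T-MLMC diverges as $k\downarrow1$.

**We prove that its exponent is optimal for every $k>1$ and for the KL divergence.** With a smaller exponent, no learner has polynomial sample complexity. This holds even when the value class has two elements and is closed under the robust Bellman operator. Table 1 summarizes the results.

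| Uncertainty set | Needed for T-MLMC bias $\le\epsilon$ | Critical threshold (this work) |
|---|---|---|
| Chi-square ($k=2$) | $\epsilon^{-2}$ | $\epsilon^{-4/3}$ |
| Cressie–Read, $k>2$ | $\epsilon^{-2}$ | $\epsilon^{-2k/(2k-1)}$ |
| Cressie–Read, $1<k<2$ | $\epsilon^{-k/(k-1)}$ | $\epsilon^{-2k/(2k-1)}$ |
| KL, fixed $p_\wedge$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |

*Table 1: Draws from one state-action pair, up to factors $\epsilon^{o(1)}$. Here $p_\wedge$ is the smallest positive transition probability.*

### 1.2 Related Works

**Tabular DR-RL.** Shi et al. (2023) give near-optimal model-based bounds. Model-free guarantees based on MLMC appear in Liu et al. (2022), S. Wang et al. (2023) and Wang, Zou and Wang (2024). Levy et al. (2020) used truncated MLMC earlier for robust optimization. Jiao and Li (2026) treat a single trajectory under total variation. The tabular sample bounds grow with the number of states.

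**DR-RL with Function Approximation.** Panaganti et al. (2022) use one draw per pair by assuming that a second function class represents the optimal dual variables. Recent work on Chi-square $Q$-learning likewise incurs a dual approximation error (arXiv:2510.01721). Our results give the price of dropping such assumptions. In non-robust RL, one draw suffices under completeness (Chen and Jiang, 2019), and two suffice under realizability by double sampling (Baird, 1995). Our outer loop combines double sampling with the optimistic selection of Jiang et al. (2017).

**Estimation and Elicitation of Risk.** Duchi and Namkoong (2021) show that estimating one Cressie–Read backup takes $\Omega(\epsilon^{-\max\{2,k/(k-1)\}})$ draws. The dual function we use at a proposed value is the one behind buffered probabilities (Mafusalov and Uryasev, 2018; Kouri, 2019). The closest precursor of our lower bound is Casalaina-Martin et al. (2017). They show that intersecting convex hulls of level sets, and non-algebraic level sets, obstruct elicitation from a fixed number of observations. We combine this idea with moment matching (Lepski et al., 1999) and identify the scale at which it applies to each uncertainty set.

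## 2 Preliminaries and Problem Formulations

### 2.1 Distributionally Robust MDPs

The state and action spaces are finite but arbitrarily large. The reward $r(s,a)\in[0,1]$, the discount factor $\gamma\in(0,1)$ and the initial distribution $d_0$ are known. The nominal kernel $p$ is unknown. We write $H=1/(1-\gamma)$.

The uncertainty set is $(s,a)$-rectangular with radius $\sigma>0$. At each pair it consists of the distributions $q\ll p_{s,a}$ with
$$\mathbb E_{p_{s,a}}\big[(q/p_{s,a})^k\big]\le1+\sigma\quad(\text{Cressie–Read of order }k>1),$$
or with $\mathbb E_q[\log(q/p_{s,a})]\le\sigma$ (KL). Order $k=2$ is the Chi-square ball.

For KL we assume, as do Wang, Zou and Wang (2024), that every positive transition probability is at least $p_\wedge$. Some such condition is needed. A KL adversary can inflate a probability $p$ to about $\sigma/\log(1/p)$, so exponentially rare events would otherwise affect the value.

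For a finitely supported law $P$ on $\mathbb R$, let $\mathcal R(P)$ be the smallest mean in the ball around $P$. It commutes with increasing affine maps. With $V_f(s)=\max_af(s,a)$, the robust Bellman operator is
$$\mathcal Tf(s,a)=r(s,a)+\gamma\,\mathcal R\big(\text{law of }V_f(s'),\ s'\sim p_{s,a}\big).$$
Its fixed point is $Q^*$. A policy $\pi$ has robust value $V^\pi$, which is attained by a stationary kernel (Iyengar, 2005). It is $\epsilon$-optimal if $\mathbb E_{d_0}[V_{Q^*}-V^\pi]\le\epsilon$.

### 2.2 Learning with a Threshold

In each round, a learner with **threshold** $n$ receives an independent pair $(s,a)\sim\mu$ and at most $n$ independent draws from $p_{s,a}$. Let $d^{\pi,q}$ be the normalized discounted occupancy measure of $\pi$ under the kernel $q$.

**Assumption 2.1.**

1. The learner knows a finite class $\mathcal F$ that contains $Q^*$.
2. For known $C\ge1$ and an even integer $\ell\ge2$, we have $\mathbb E_{d^{\pi,q}}[g]\le C\|g\|_{L^\ell(\mu)}$ for all $g\ge0$, all stationary $\pi$ and all $q$ in the uncertainty set.

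The usual concentrability condition $d^{\pi,q}\le C\mu$ implies part 2 for every $\ell$. By clipping, which leaves $Q^*$ unchanged, we may assume that $r\le f\le r+\gamma H$ for all $f\in\mathcal F$.

Fix the divergence and the parameters $\sigma,\gamma,C,\ell,|\mathcal F|$, and also $p_\wedge$ for KL. Let $T^*(\epsilon,n)$ be the least number of rounds in which some learner with threshold $n$ finds an $\epsilon$-optimal policy with probability at least $2/3$ on every such instance. The **critical exponent** is the infimum of all $a\ge0$ for which $T^*(\epsilon,\lceil\epsilon^{-a}\rceil)$ is polynomially bounded as $\epsilon\to0$.

### 2.3 Strong Duality

For Cressie–Read balls, set $\beta=k/(k-1)$ and $m=(1+\sigma)^{1-\beta}$. For KL, set $m=e^{-\sigma}$. In both cases $0<m<1$.

**Lemma 2.2** (Duchi and Namkoong, 2021; Iyengar, 2005). *For $Y\sim P$,*
$$\mathcal R(P)=\max_{\alpha\in\mathbb R}\Big\{\alpha-\big(\mathbb E(\alpha-Y)_+^\beta/m\big)^{1/\beta}\Big\}\qquad\text{(Cressie–Read)},\tag{1}$$
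$$\mathcal R(P)=\sup_{\lambda>0}\Big\{-\lambda^{-1}\log\big(\mathbb Ee^{-\lambda Y}/m\big)\Big\}\qquad\text{(KL)}.\tag{2}$$

The mean of the T-MLMC estimator is $\mathbb E\mathcal R(\widehat P_n)$, where $\widehat P_n$ is the empirical law of $n=2^{N_{\max}+1}$ draws (Wang, Zou and Wang, 2024, Proposition B.2). The middle column of Table 1 therefore follows from a standard calculation, included in Appendix A.

**Proposition 2.3.** *For all large $n$, there is a law on $\{0,1\}$ for which $\mathbb E\mathcal R(\widehat P_n)-\mathcal R(P)=\Omega(n^{-1/\max\{2,\beta\}})$. For KL, the bias is $\Omega(n^{-1/2}/\log n)$ when the two masses are $m$ and $1-m$.*

## 3 Model-Free Verification Algorithm

A candidate $f\in\mathcal F$ already proposes a value for each backup. It is enough to detect proposals that are too high while accepting those that are exactly right.

**Definition 3.1.** An *$(n,\eta,M)$-certificate* is a statistic $W(c;Y_1,\dots,Y_n)$ with $|W|\le M$ that has the following two properties. They must hold for every $c\in[0,1]$ and i.i.d. draws from every finitely supported $P$ on $[0,1]$, with atoms of mass at least $p_\wedge$ in the KL case.

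- **Soundness:** if $c\ge\mathcal R(P)$, then $\mathbb EW\ge c-\mathcal R(P)$.
- **Tightness:** if $c=\mathcal R(P)$, then $\mathbb EW\le\eta$.

> **Algorithm 1: Robust Value Verification**
>
> 1. In each round $t=1,\dots,T$, receive $(s,a)\sim\mu$ and draw $\ell$ blocks of $n$ next states.
> 2. For each $f\in\mathcal F$, evaluate $W$ on each block with $c=(f(s,a)-r(s,a))/(\gamma H)$ and $Y_i=V_f(s_i')/H$. Let $X_t(f)$ be the product of the $\ell$ results.
> 3. Keep the functions with $\frac1T\sum_tX_t(f)\le2\eta^\ell$.
> 4. Return the greedy policy of a kept function that maximizes $\mathbb E_{d_0}V_f$.

**Proposition 3.2.** *Given an $(n,\eta,M)$-certificate, Algorithm 1 has threshold $\ell n$. If $T\ge2(M/\eta)^{2\ell}\log(2|\mathcal F|/\delta)$, its output is $2CH^2\eta$-optimal with probability at least $1-\delta$.*

Each certificate below uses a pilot sample, with empirical mean $\widehat{\mathbb E}$, followed by a bounded number of fresh draws. Throughout, $Z=Y-c\in[-1,1]$. The constructions have accuracy $O(\eta)$, and rescaling $\eta$ removes the constant.

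### 3.1 The Cressie–Read Certificate

For $b>0$ and integers $0\le j<\beta$, define
$$U_b=(1-Z/b)_+,\qquad u_j(b)=\mathbb E\,U_b^{\beta-j}.$$
Taking $\alpha=c+b$ in (1) and using concavity of $y\mapsto y^{1/\beta}$ gives
$$c-\mathcal R(P)\le\frac{b\,(u_0(b)-m)}{\beta m}\qquad\text{for all }b>0.\tag{3}$$
The right side can be estimated without bias from one draw. Hence every choice of $b$ is sound, and the task is to find a tight one.

Define $x$ by $\eta=x^{-\beta-1}$, and put $\zeta=x^{-\beta}$ and $B=1/(1-m^{1/\beta})$. The pilot sample has size $\lceil A_0\zeta^{-2}\log x\rceil$. The constants $A_0,A_1,A_2$ depend only on $(k,\sigma)$ and are fixed in Appendix B. Set
$$\widehat u_0(b)=\widehat{\mathbb E}\,U_b^\beta,\qquad\widehat u_1(b)=\widehat{\mathbb E}\,\varphi(U_b^{\beta-1}),\qquad\varphi(v)=\frac v{1+\zeta v}.$$
We compute two estimates of the dual variable.

- $b_-$ is the smallest $b\in[1/x,B]$ such that $\widehat u_0(b)\le\widehat u_0(b')+A_1\zeta^2b^{-\beta}$ for all $b'\in[b,B]$.
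- $b_+$ is the largest $b\in[\eta,B]$ with $\widehat u_1(b)\le m+3\zeta$. If there is none, $b_+=\eta$.

When $\beta>2$, we also estimate a curvature:
$$h=x^{-(k+1)/2},\qquad\widehat\kappa=\beta\big(m-\widehat u_1((1-h)b_+)\big)/h.$$

**Corrected case.** Suppose that $\beta>2$, $\eta<b_+\le2/x$ and $\widehat\kappa\ge\zeta x^{2k}$. Let $J=\lceil\beta\rceil-1$ and $I=\lceil\beta^2\rceil$, and define
$$\Pi(t)=\sum_{j=0}^J\binom\beta j\big(u_j(b_+)-m\big)t^j,\qquad t_0=0,\qquad t_{i+1}=t_i-\Pi'(t_i)/\widehat\kappa,$$
$$\Phi=\frac{2^\beta b_+}{\beta m}\Big[\Pi(t_I)+A_2\zeta\big(1+(xt_I)^{2I}\big)\Big]+(xt_I)^{2I}.\tag{4}$$
The learner cannot compute these Newton iterates, because they involve the unknown moments $u_j(b_+)$. Given the pilot sample, however, $\Phi$ is a known polynomial of bounded degree in those moments. To obtain $W$, expand $\Phi$ and replace each factor $u_j(b_+)$ of each monomial by $U_{b_+}^{\beta-j}$ at a separate fresh draw. Then $\mathbb E[W\mid\text{pilot}]=\Phi$.

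**Plain case.** Otherwise, take $b=b_-$ if $b_+>2/x$, and $b=b_+$ if not. Output $W=b(U_b^\beta-m)/(\beta m)$ at one fresh draw.

### 3.2 The KL Certificate

The pilot sample has size $\lceil3(\eta p_\wedge)^{-1}\log(2/(\eta p_\wedge^2))\rceil$. Let $\widehat\lambda$ be the largest minimizer of $\widehat{\mathbb E}e^{-\lambda Z}$ over $[\sigma,1/\eta]$. At one fresh draw, output
$$W=\min\bigg\{\frac{e^{-\widehat\lambda Z}-m}{m\widehat\lambda},\ \frac{1+1/\sigma}{p_\wedge}\bigg\}.$$

## 4 Sample Complexity

In the upper bounds, $\epsilon\in(0,1)$ and $\eta=\epsilon(1-\gamma)^2/(2C)$. Their implicit constants depend only on $k,\sigma,\ell$.

### 4.1 Chi-Square and Cressie–Read Divergences

**Theorem 4.1 (Upper bound).** *For every $k>1$, Algorithm 1 finds an $\epsilon$-optimal policy with probability at least $1-\delta$ using*
$$\text{threshold }\ O\big(\eta^{-2k/(2k-1)}\log(1/\eta)\big)\qquad\text{and}\qquad\eta^{-O(1)}\log(2|\mathcal F|/\delta)\ \text{ samples.}$$

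**Theorem 4.2 (Lower bound).** *Fix $k>1$, $\sigma$ and $\gamma$. Let $|\mathcal F|\ge2$, and let $C$ exceed a constant depending on $(k,\sigma)$. For every integer $d\ge1$ there are $c_d,\epsilon_d>0$ such that, for all $\epsilon\le\epsilon_d$ and all $n$,*
$$T^*(\epsilon,n)\ge c_d\bigg(\frac{\epsilon^{-2k/(2k-1)}}{n}\bigg)^{d}.$$
*The hard instances have two actions and satisfy $d^{\pi,q}\le C\mu$. Their value class has two elements and satisfies $\mathcal T\mathcal F\subseteq\mathcal F$.*

Since $d$ is arbitrary, **the critical exponent is exactly $2k/(2k-1)$**. For the Chi-square divergence it is $4/3$. For $k=1.1$, T-MLMC needs a threshold of order $\epsilon^{-11}$, while the critical threshold is $\epsilon^{-11/6}$.

### 4.2 KL Divergence

**Theorem 4.3 (Upper bound).** *For the KL ball, Algorithm 1 finds an $\epsilon$-optimal policy with probability at least $1-\delta$ using*
$$\text{threshold }\ O\Big(\frac1{\eta p_\wedge}\log\frac1{\eta p_\wedge}\Big)\qquad\text{and}\qquad(\eta p_\wedge)^{-O(1)}\log(2|\mathcal F|/\delta)\ \text{ samples.}$$

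**Theorem 4.4 (Lower bound).** *For the KL ball with $p_\wedge\le\min\{m,1-m\}/3$, the statement of Theorem 4.2 holds with $1/(\epsilon\log(1/\epsilon))$ in place of $\epsilon^{-2k/(2k-1)}$.*

**The critical exponent for KL is therefore $1$.** It differs from the limit of $2k/(2k-1)$ as $k\downarrow1$ because the condition on $p_\wedge$ excludes the rare transitions used in Theorem 4.2.

## 5 Proof Sketch

We describe the Cressie–Read case. Suppose that the proposal $c$ is correct, and let $b_*$ be the best choice in (3). Optimality gives $u_0(b_*)=u_1(b_*)$. Correctness of the proposal gives a second equation, $u_0(b_*)=m$, which is not available when the backup is being estimated. Together they give $u_1(b_*)=m$, an equation in a lower moment that is less sensitive to rare bad outcomes.

There are thus two ways to locate $b_*$ from $n$ draws. Minimizing $\widehat u_0$ leaves an error of about $b_*^{1-\beta}/n$ in (3). Solving $\widehat u_1=m$ leaves an error of about $b_*/\sqrt n$, after the correction (4) when $\beta>2$. The smaller of the two errors is largest at $b_*=n^{-1/(2\beta)}$, where it equals $n^{-(\beta+1)/(2\beta)}$. Setting this equal to $\eta$ gives $n=\eta^{-2k/(2k-1)}$.

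The lower bound is built at this crossing point. We construct a two-parameter family of laws that $n$ draws can barely distinguish. After rescaling, the level curves of $\mathcal R$ in this family converge to a non-algebraic curve. Two nearby level curves then carry priors that agree in any prescribed number of moments. We give each state an independent law from one of these priors. All states have exactly the same robust value, yet their batches reveal almost nothing about it.

## 6 Conclusion

We determined the critical threshold exponent of value-based DR-RL for every Cressie–Read ball of order $k>1$, and for KL balls with fixed $p_\wedge$. In each case it is smaller than the exponent needed to estimate a backup.

Several questions remain open. We have not optimized the degree of the polynomial sample bound or the dependence on the horizon, and Algorithm 1 enumerates $\mathcal F$. The upper bounds use exact realizability. They also rely on curvature of the dual problem, so they do not cover total variation.

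## Appendix A: Notations and Lemmas

The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $(k,\sigma)$. In the analysis of the certificates, we may assume that $\eta$ is smaller than any such constant.

**Proof of Proposition 2.3.** Write $R(p)\ge0$ for the robust value when $P(Y=0)=p$. Then $R(m)=0$, because the point mass at $0$ lies in the ball.

Taking $\alpha=1$ in (1) gives $R(m-\Delta)\gtrsim\Delta$. For KL, taking $\lambda=\log(2/\Delta)$ in (2) gives $R(m-\Delta)\gtrsim\Delta/\log(2/\Delta)$. When $p=m$, the event $\widehat p\le m-n^{-1/2}$ has probability bounded below. This proves the claims for $\beta\le2$ and for KL.

For $\beta>2$, note that $1-R(p)$ is the largest feasible mass at $0$. It is at most $(1+\sigma)^{1/k}p^{1/\beta}$, and for small $p$ it is at least $\sigma^{1/k}p^{1/\beta}$. Take $p=a/n$. Since $n\widehat p$ is an integer, $\mathbb E\widehat p^{1/\beta}\le an^{-1/\beta}$. The bias is therefore at least $(\sigma^{1/k}a^{1/\beta}-(1+\sigma)^{1/k}a)n^{-1/\beta}$, and a small constant $a$ proves the claim. ∎

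**Proof of Proposition 3.2.** Let $\overline W_f(s,a)$ be the mean of the certificate for $f$ at $(s,a)$. The blocks are conditionally independent, so $\mathbb EX_t(f)=\|\overline W_f\|_{L^\ell(\mu)}^\ell$. By Definition 3.1,
$$0\le\overline W_{Q^*}\le\eta,\qquad(f-\mathcal Tf)_+\le\gamma H\,|\overline W_f|.$$
By Hoeffding's inequality, all the averages in step 3 are within $\eta^\ell$ of their means with probability at least $1-\delta$. On this event $Q^*$ is kept, and every kept $f$ has $\|\overline W_f\|_{L^\ell(\mu)}\le2\eta$.

Let $f$ be the selected function, $\pi$ its greedy policy and $q$ a worst-case kernel for $\pi$. Then $f-Q^\pi\le(f-\mathcal Tf)+\gamma q(V_f-V^\pi)$. Unrolling this inequality and using the choice of $f$ gives
$$\mathbb E_{d_0}[V_{Q^*}-V^\pi]\le\mathbb E_{d_0}[V_f-V^\pi]\le H\,\mathbb E_{d^{\pi,q}}(f-\mathcal Tf)_+\le2CH^2\eta.\qquad∎$$

Both lower bounds use the next two lemmas.

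**Lemma A.1 (Priors on two level curves).** *Let $\mathcal I$ be a compact interval and $\phi$ a continuous function on $[\frac12,1]\times\mathcal I$. Put $\Gamma(z_1)=-\min_{t\in\mathcal I}\phi(z_1,t)$. Assume that this minimum is never attained at an endpoint, and that the functions $z_1^i\Gamma(z_1)^j$, $i,j\ge0$, are linearly independent. For a fixed $\delta_0>0$, let*
$$\mathcal Z=\{z\in\mathbb R^2:z_1\in[\tfrac12,1],\ |z_2-\Gamma(z_1)|\le\delta_0\}.$$
*For every $d$ there is $\delta>0$ with the following property. Let $F_0,F_1$ be continuous and within $\delta$ of $z_2+\phi(z_1,t)$ on $\mathcal Z\times\mathcal I$. Then there are finitely supported probability measures $\nu_0,\nu_1$ on $\mathcal Z$ such that:*

1. *their moments of degree at most $2d$ agree;*
2. *for $z\in\operatorname{supp}\nu_\omega$, the minimum of $F_\omega(z,\cdot)$ is $0$ and is attained in the interior of $\mathcal I$.*

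*Proof.* Map $z$ to the vector in $\mathbb R^D$ of its nonconstant monomials of degree at most $2d$. By linear independence, the image of the graph of $\Gamma$ lies in no affine hyperplane. So there are $D+1$ points on the graph whose images span a nondegenerate simplex. If $\delta\le\delta_0$ is small, the original barycenter stays inside the simplex when each point moves by at most $\delta$.

Fix one of the points. The continuous function $z_2\mapsto\min_tF_\omega(z,t)$ is nonpositive at $\Gamma(z_1)-\delta$ and nonnegative at $\Gamma(z_1)+\delta$. Move the point vertically to a zero of this function. At an endpoint $t$ of $\mathcal I$, we have $F_\omega\ge\phi(z_1,t)+\Gamma(z_1)-2\delta$, which is positive for small $\delta$. Finally, let $\nu_\omega$ be the weights on the moved points that represent the original barycenter. ∎

**Lemma A.2 (From priors to MDPs).** *Let $\nu_0,\nu_1$ be finitely supported priors on $\mathbb R^2$ whose moments agree up to degree $2d$. Let $P_z$ be affine in $z$, and a law on a finite set $\mathcal Y\subset[0,1]$ for $z$ in their supports. Suppose that, for these $z$:*

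1. *$\mathcal R(P_z)=c_\omega$ on the support of $\nu_\omega$, where $c_0<c_1$;*
2. *$\chi^2(P_z\|P^\circ)\le\xi$ for a fixed law $P^\circ$ of full support;*
3. *every law in the ball around $P_z$ is dominated by a fixed function $\bar q$ with $\sum_y\bar q(y)\le C'$.*

*If $C\ge2(C'+2)$ and $\epsilon<\gamma H(c_1-c_0)/4$, then $T^*(\epsilon,n)\ge\frac13(n\xi)^{-d}$, on instances with the properties stated in Theorem 4.2.*

*Proof.* **The mixtures.** Let $M_\omega=\int P_z^{\otimes n}\,d\nu_\omega$. We claim that $\mathrm{TV}(M_0,M_1)\le(n\xi)^d$, and we may assume that $n\xi\le1$.

Put $g_z=P_z/P^\circ-1$. The density of $P_z^{\otimes n}$ with respect to $(P^\circ)^{\otimes n}$ is $\sum_{S\subseteq[n]}\prod_{i\in S}g_z(y_i)$. The terms with $|S|\le2d$ have the same average under both priors. The other terms are orthogonal, so their sum has squared $L^2$ norm at most
$$\sum_{j>2d}(n\xi)^j/j!\le(n\xi)^{2d}.$$
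The claim follows from the triangle inequality and $\|\cdot\|_1\le\|\cdot\|_2$.

**The MDP.** There are $K$ start states with reward $0$, and $d_0$ is uniform on them. Each $y\in\mathcal Y$ is an absorbing state with reward $y$. One more absorbing state $o$ has reward $(c_0+c_1)/2$. At a start state $s$, action $0$ leads to $o$, and action $1$ has law $P_{z(s)}$. Under hypothesis $\omega\in\{0,1\}$, the parameters $z(s)$ are drawn independently from $\nu_\omega$.

For every realization, the optimal robust $Q$-function is the same function $Q_\omega$, with $Q_\omega(s,1)=\gamma Hc_\omega$. Let $\mathcal F=\{Q_0,Q_1\}$. These functions agree on the absorbing states, and no transition enters a start state. Hence $\mathcal TQ_0=\mathcal TQ_1=Q_\omega$.

Let $\mu$ choose the action uniformly and the state proportionally to $d_0+\bar q+\mathbf 1_o$. Then $d^{\pi,q}\le2(C'+2)\mu$.

**The test.** The loss of a policy is $\gamma H(c_1-c_0)/2$ times its average probability of choosing action $1-\omega$ at a start state. An $\epsilon$-optimal policy therefore determines $\omega$. So the two laws of the data must be at total variation distance at least $1/3$.

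In $T$ rounds, a start state repeats with probability at most $T^2/K$. If none repeats, the informative batches are independent with law $M_\omega$. Thus $\frac13\le T(n\xi)^d+T^2/K$. Letting $K\to\infty$ completes the proof. ∎

## Appendix B: Cressie–Read Uncertainty Sets

### B.1 Proof of Theorem 4.1

The certificate uses $O(x^{2\beta}\log x)=O(\eta^{-2k/(2k-1)}\log(1/\eta))$ draws. In the corrected case $\widehat\kappa\ge\zeta$, and in both cases the dual variable lies in $[\eta,B]$. Hence $|W|\le x^{O(1)}$, with an exponent that does not depend on $A_0$. By Proposition 3.2, it remains to prove soundness, and tightness with accuracy $O(\eta)$. We use the identities $k(\beta-1)=\beta$ and $\beta(k-1)=k$.

**Step 1: Soundness.** Suppose that $c\ge\mathcal R(P)$, and condition on any pilot sample. In the plain case, soundness is (3). For the corrected case, define
$$\Psi(t)=\mathbb E(1+t-Z/b_+)_+^\beta-m(1+t)_+^\beta.$$
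For $t>-1$ and $0\le j\le J$,
$$\Psi^{(j)}(t)=j!\binom\beta j(1+t)^{\beta-j}\big(u_j((1+t)b_+)-m\big).\tag{5}$$
Thus $\Pi$ is the Taylor polynomial of $\Psi$ at $0$. The $J$-th derivative of $y\mapsto y_+^\beta$ is Hölder of order $\beta-J\in(0,1]$ on all of $\mathbb R$. So there is a constant $A_2$ such that
$$|\Psi(t)-\Pi(t)|\le A_2|t|^\beta,\qquad|\Psi'(t)-\Pi'(t)|\le A_2|t|^{\beta-1}\qquad(t\in\mathbb R).\tag{6}$$

Since $|t|^\beta\le\zeta(1+(xt)^{2I})$, the bracket in (4) is at least $\Psi(t_I)$. Also $\Psi\ge0$, by (3). If $|t_I|\ge\frac12$, then $\Phi\ge(xt_I)^{2I}\ge1\ge c-\mathcal R(P)$. Otherwise, (3) at $b=(1+t_I)b_+$ gives
$$c-\mathcal R(P)\le\frac{b_+(1+t_I)^{1-\beta}\Psi(t_I)}{\beta m}\le\Phi.$$

**Step 2: The dual problem at the true value.** From now on, $c=\mathcal R(P)$. By (3), $u_0\ge m$ everywhere. Let $c+b_*$ be a maximizer in (1). The objective in (1) is at most $\alpha$, so $b_*\ge0$.

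As a function of $\lambda=1/b$, the moment $u_0$ is convex and equals $1$ at $\lambda=0$. Its derivative satisfies $\lambda\,du_0/d\lambda=\beta(u_0-u_1)$. If $b_*>0$, then $u_0(b_*)=m$ is its minimum, so
$$u_0(b_*)=u_1(b_*)=m.\tag{7}$$
Moreover $b_*\le B$, since $u_0(b)\ge(1-1/b)^\beta>m$ for $b>B$. Convexity now gives:
$$\text{on }b\ge b_*,\quad u_0\text{ is nondecreasing and }\ m\le u_0\le\min\{1,u_1\}.\tag{8}$$
If $b_*=0$, then $Z\ge0$, so $U_b\le1$ and (8) holds for all $b>0$.

Let $\mathcal E$ be the event that
$$|\widehat{\mathbb E}g-\mathbb Eg|\le\zeta(\mathbb Eg^2)^{1/2}+\zeta^2(1+\|g\|_\infty)\tag{9}$$
for all $g=U_b^\beta-U_{b'}^\beta$ and all $g=\varphi(U_b^{\beta-1})$ with $b,b'\in[\eta/2,B]$. These functions are Hölder in $(b,b')$ with constants $x^{O(1)}$. Bernstein's inequality on a grid of size $x^{O(1)}$ therefore makes $\mathbb P(\mathcal E^c)$ smaller than any fixed power of $1/x$, once $A_0$ is large. We fix $A_0$ so that $\mathcal E^c$ contributes at most $\eta$ to $\mathbb EW$, and we work on $\mathcal E$.

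**Step 3: The estimate $b_-$.** For all real $y,v$,
$$y_+^\beta-v_+^\beta-\beta v_+^{\beta-1}(y-v)\ge\min\{1,\beta-1\}\big(y_+^{\beta/2}-v_+^{\beta/2}\big)^2.\tag{10}$$
This is immediate for $v\le0$, and the remaining cases reduce to $v=1$, $y\ge0$. For $\beta\ge2$, it then reads $y^{\beta/2}-1\ge\frac\beta2(y-1)$. For $\beta<2$, it reads $(2-\beta)y^\beta+2(\beta-1)y^{\beta/2}\ge\beta y$, which is the weighted AM–GM inequality.

The point $\bar b=\max\{b_*,1/x\}$ minimizes $u_0$ on $[1/x,B]$. For $b$ in this interval, let $g=U_b^\beta-U_{\bar b}^\beta$ and $K=\min\{b,\bar b\}^{-\beta}$. Both terms of $g$ are $O(K)$.

Apply (10) with $y=1-Z/b$ and $v=1-Z/\bar b$. By optimality of $\bar b$, the term $\beta v_+^{\beta-1}(y-v)$ has nonnegative mean. Hence $\mathbb Eg^2\lesssim K\,\mathbb Eg$. By (9), there is a constant $A_1$ with
$$\widehat{\mathbb E}g\ge\tfrac12\mathbb Eg-A_1\zeta^2K.$$
Applied to all $b\ge\bar b$, this shows that $\bar b$ satisfies the condition defining $b_-$. So $b_-\le\bar b$. Applied to $b=b_-$, it gives $u_0(b_-)-u_0(\bar b)\le4A_1\zeta^2b_-^{-\beta}$. Since $\zeta^2x^{\beta-1}=\eta$, we obtain
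$$b_-(u_0(b_-)-m)\lesssim\eta\ \text{ if }b_*\ge1/x,\qquad b_-=1/x\ \text{ if }b_*<1/x.\tag{11}$$

**Step 4: The estimate $b_+$.** Let $v=U_b^{\beta-1}$ and $e(b)=\mathbb E[v-\varphi(v)]$. We have $\zeta\varphi(v)^2\le v-\varphi(v)\le\min\{v,\zeta v^2\}$ and $\varphi\le1/\zeta$. So (9) gives
$$u_1(b)-2e(b)-3\zeta\le\widehat u_1(b)\le u_1(b)+3\zeta.\tag{12}$$
If $\beta>2$ and $b_*>0$, define
$$\tau=\mathbb E\big[U_{b_*}^{\beta-2}(1-U_{b_*})^2\big]=u_2(b_*)-m\in[0,1].$$
In all other cases set $\tau=0$. We claim that
$$e(b)\lesssim\zeta+\tau x^{-k}\qquad\text{for }b\ge b_*,\text{ and also for }b\ge b_*/2\text{ if }\beta>2.\tag{13}$$
If $b_*=0$ or $\beta\le2$, then $e(b)\le\zeta\,\mathbb EU_b^{2\beta-2}\le2\zeta$ by (8). Otherwise, the event $U_b\le4$ contributes $O(\zeta)$. On its complement, $U_b\le2U_{b_*}$ and $U_{b_*}>2$. Since $1<k<2$, we then have
$$\min\{v,\zeta v^2\}\le\zeta^{k-1}v^k=x^{-k}U_b^\beta\lesssim x^{-k}U_{b_*}^{\beta-2}(1-U_{b_*})^2.$$
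This proves (13).

By (7) and (12), $b_+\ge b_*$. If $b_+=\eta$, the plain case uses $b=\eta$, and (8) gives tightness. Assume from now on that $b_+>\eta$. Then (12) and (13) give
$$u_1(b_+)-m\lesssim\zeta+\tau x^{-k}.$$
For $\beta>2$, the moment $u_1$ is convex in $1/b$, and its tangent at $1/b_*$ gives
$$u_1(b)-m\ge(\beta-1)\tau\,(1-b_*/b)\qquad(b>0).\tag{14}$$
When $b_*=0$, (14) follows from (8). Put $\Delta=1-b_*/b_+$. There are two regimes.

- **Flat:** $\tau\le\zeta x^k$. Then $u_0(b_+)-m\lesssim\zeta$ by (8).
- **Curved:** $\tau>\zeta x^k$. Then $\Delta\lesssim x^{-k}$ by (14).

Suppose that $b_+>2/x$, so that the certificate uses $b_-$. If $b_*\ge1/x$, tightness follows from (11). If $b_*<1/x$, then $\Delta>\frac12$ and the regime is flat. By (8), $u_0(1/x)-m\lesssim\zeta$, and tightness follows because $b_-=1/x$.

Suppose instead that $b_+\le2/x$. If $\beta\le2$, the regime is flat and $b_+(u_0(b_+)-m)\lesssim\eta$. This completes the proof for $k\ge2$, including the Chi-square case. It remains to treat $\beta>2$ with $\eta<b_+\le2/x$.

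**Step 5: The curvature estimate.** Put $\theta=xh=x^{-(k-1)/2}$, so that $x^{-k}=\theta h$. In the flat regime, (12)–(14) give
$$\widehat\kappa\lesssim\tau+(\zeta+\tau x^{-k})/h\lesssim\zeta x^k.$$
Thus $\widehat\kappa<\zeta x^{2k}$, the plain case applies, and it is tight.

In the curved regime, we claim that
$$\Psi''(t)=\beta(\beta-1)\tau+O(\theta\tau+x^{2-\beta})\qquad(|t|\le h).\tag{15}$$
Write $(1+t)b_+=(1+s)b_*$, where $s=O(h)$. Let
$$V=1-Z/b_*,\qquad D(V)=(V+s)_+^{\beta-2}-V_+^{\beta-2},\qquad R(V)=D(V)/V^{\beta-1}\ \ (V>0).$$
By (7), $\mathbb EV_+^{\beta-1}=m$ and $\mathbb E[V_+^{\beta-1}(V-1)]=0$. Therefore
$$(1+s)^{\beta-2}\big(u_2((1+s)b_*)-m\big)-\tau=\mathbb E\Big[D(V)-V_+^{\beta-1}\big(R(1)+R'(1)(V-1)\big)\Big].$$
We bound the integrand on three ranges.

- For $V\ge\frac12$, the function $R(V)=V^{-1}((1+s/V)^{\beta-2}-1)$ and its first two derivatives are $O(h)$. The integrand is thus $O(hV^{\beta-1}\min\{(V-1)^2,|V-1|\})=O(hV^{\beta-2}(V-1)^2)$.
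- For $1/x\le V<\frac12$, we have $|s|/V\lesssim\theta$. The integrand is $O(\theta V^{\beta-2})=O(\theta V^{\beta-2}(V-1)^2)$.
- For $V<1/x$, the integrand is $O(x^{2-\beta})$.

Taking expectations and using (5) proves (15).

By (7), $\Psi(-\Delta)=\Psi'(-\Delta)=0$, and we know that $\Delta=O(\theta h)$. Integrate (15) from $-\Delta$ to $-h$, and apply (5), (12) and (13). The estimation error contributes $O((\zeta+\tau x^{-k})/h)=O(x^{2-\beta}+\theta\tau)$, so
$$\widehat\kappa=\beta(\beta-1)\tau+O(\theta\tau+x^{2-\beta}).\tag{16}$$
Note that $x^{2-\beta}=\theta^4\zeta x^{2k}$. If $\widehat\kappa<\zeta x^{2k}$, then (15) and (16) give $|\Psi''|\lesssim\zeta x^{2k}$ on $[-h,h]$. Hence
$$u_0(b_+)-m=\Psi(0)\lesssim\zeta x^{2k}\Delta^2\lesssim\zeta,$$
and the plain case is again tight.

**Step 6: The corrected case.** Now $\widehat\kappa\ge\zeta x^{2k}$. By (15) and (16), $\widehat\kappa=O(1)$ and $\Psi''=\widehat\kappa(1+O(\theta))$ on $[-h,h]$. As long as $|t_i|\le h$, (6) gives
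$$|t_{i+1}+\Delta|\le O(\theta)\,|t_i+\Delta|+A_2|t_i|^{\beta-1}/\widehat\kappa.$$
We have $(x^{-k})^{\beta-1}=\zeta$ and $\zeta/\widehat\kappa\le x^{-2k}$. Induction over the fixed number of steps therefore gives
$$|t_i+\Delta|\lesssim\theta^ix^{-k}+\zeta/\widehat\kappa,\qquad|t_i|\lesssim x^{-k}\qquad(0\le i\le I).$$
Since $(k-1)I\ge\beta+1$, we have $\theta^{2I}\le\eta$. It follows that
$$\Psi(t_I)\lesssim\widehat\kappa\,|t_I+\Delta|^2\lesssim\zeta,\qquad\Pi(t_I)\lesssim\zeta,\qquad(xt_I)^{2I}\lesssim\theta^{4I}\le\eta.$$
As $b_+\le2/x$, (4) gives $\Phi\lesssim\eta$. This proves tightness. ∎

### B.2 Proof of Theorem 4.2

**The laws.** Let $\beta'=\sqrt2\,\beta$. Let $\varrho$ be the finite measure on $(0,1)$ with density proportional to $y^{\beta'-\beta-1}$, scaled so that
$$\int(\alpha-y)_+^\beta\,d\varrho(y)=\alpha^{\beta'}\qquad(0\le\alpha\le1).$$
For a large integer $L$, obtain $\varrho_L$ by rounding up to multiples of $1/L$, and put $w=L^{-\beta}$. Let $P_z$ consist of:

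- mass $z_2w^2$ at $-L$;
- mass $m-z_1w$ at $0$;
- the measure $w\varrho_L$;
- the remaining mass at $2$.

For a small constant $g>0$, set $c_0=0$ and $c_1=gw$. For $X\sim P_z$ and $c_\omega\le\alpha\le1$, define
$$\begin{aligned}F_\omega(z,\alpha)&=w^{-1}\big[\mathbb E(\alpha-X)_+^\beta-m(\alpha-c_\omega)^\beta\big]\\&=z_2(1+\alpha/L)^\beta-z_1\alpha^\beta+\int(\alpha-y)_+^\beta\,d\varrho_L(y)+\frac mw\big(\alpha^\beta-(\alpha-c_\omega)^\beta\big).\end{aligned}$$
For bounded $z$, this equals $z_2+\phi(z_1,\alpha)+O(g+1/L)$, where $\phi(z_1,\alpha)=\alpha^{\beta'}-z_1\alpha^\beta$.

**The priors.** For $z_1\in[\frac12,1]$, the unique minimizer of $\phi$ is $(z_1/\sqrt2)^{1/(\beta'-\beta)}$. All these minimizers lie in the interior of some compact interval $\mathcal I\subset(0,1]$. The function $\Gamma=-\min_\alpha\phi$ is a positive multiple of $z_1^{2+\sqrt2}$. The exponents $i+(2+\sqrt2)j$ are distinct, so the functions $z_1^i\Gamma^j$ are linearly independent.

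Apply Lemma A.1 with $\delta_0<\min\Gamma$. Fix $g$ small, depending on $d$. For all large $L$, every $P_z$ with $z\in\mathcal Z$ is a probability law, and the lemma gives priors $\nu_0,\nu_1$.

For $z\in\operatorname{supp}\nu_\omega$, the objective in (1) is at most $c_\omega$ on $\mathcal I$, with equality at an interior point. The objective is concave, so this is its global maximum. Thus $\mathcal R(P_z)=c_\omega$ exactly.

**The bound.** Take $P^\circ=P_{(0,1)}$. The mass at $-L$ is $w^2$ and changes by $O(w^2)$. The masses at $0$ and $2$ are bounded below and change by $O(w)$. The other masses do not change. Hence $\chi^2(P_z\|P^\circ)\lesssim w^2$.

Every $q$ in the ball satisfies $q(y)\le(1+\sigma)^{1/k}P_z(y)^{1/\beta}$. This is $O(1/L)$ on each of the $L$ atoms of $\varrho_L$. Taking $\bar q=1$ on the other three atoms gives condition 3 of Lemma A.2 with $C'=O(1)$.

Map the support into $[0,1]$ by $y\mapsto(y+L)/(L+2)$. The two robust values then differ by $gL^{-\beta}/(L+2)$. Choose the largest $L$ for which this exceeds $4\epsilon/(\gamma H)$. Then $w^2$ is at most $\epsilon^{2\beta/(\beta+1)}=\epsilon^{2k/(2k-1)}$ times a constant depending on $d,k,\sigma,\gamma$. Lemma A.2 completes the proof. ∎

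## Appendix C: KL Divergence Uncertainty Set

### C.1 Proof of Theorem 4.3

Let $G(\lambda)=\mathbb Ee^{-\lambda Z}$, and let $\widehat G$ be its empirical version. By (2),
$$c-\mathcal R(P)\le\frac{G(\lambda)-m}{m\lambda}\qquad(\lambda>0).\tag{17}$$
The statistic satisfies $-1/\sigma\le W\le(1+1/\sigma)/p_\wedge$.

**Soundness.** Condition on the pilot sample. If the truncation in $W$ is active at no atom of $P$, soundness is (17). If it is active at some atom, that atom has mass at least $p_\wedge$. The conditional mean of $W$ is then at least $(1+1/\sigma)-1/\sigma=1\ge c-\mathcal R(P)$.

**Tightness.** Let $c=\mathcal R(P)$. By Chernoff's inequality, every atom has empirical mass within a factor $1\pm\sqrt\eta$ of its true mass, except with probability $\eta p_\wedge$. The exceptional event contributes $O(\eta)$ to $\mathbb EW$. Outside it, we bound the right side of (17) at $\widehat\lambda$.

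If $\widehat\lambda=1/\eta$, then $G(\widehat\lambda)\le2\widehat G(\widehat\lambda)\le2\widehat G(\sigma)\le2e^\sigma$, and the bound is $O(\eta)$.

If $\widehat\lambda<1/\eta$, then $\widehat G(1/\eta)>\widehat G(\widehat\lambda)$. So $Z$ takes a negative value, and by convexity $\widehat\lambda$ minimizes $\widehat G$ on $[\sigma,\infty)$. The objective in (2) tends to $\min Y<c$ as $\lambda\to\infty$, and to $-\infty$ as $\lambda\to0$. It therefore has a maximizer $\lambda_*$, and $G(\lambda_*)=m=\min G$. Since $G(\lambda)\ge e^{-\lambda}$, we have $\lambda_*\ge\sigma$.

Put $D=G(\widehat\lambda)-m$. The inequality $e^y-e^v-e^v(y-v)\ge(e^{y/2}-e^{v/2})^2$ and the identity $G'(\lambda_*)=0$ give
$$D\ge\mathbb E\big(e^{-\widehat\lambda Z/2}-e^{-\lambda_*Z/2}\big)^2.$$
Using $\widehat G(\widehat\lambda)\le\widehat G(\lambda_*)$ and then the Cauchy–Schwarz inequality,
$$D\le\sqrt\eta\ \mathbb E\big|e^{-\widehat\lambda Z}-e^{-\lambda_*Z}\big|\le\sqrt{\eta D(2D+4m)}.$$
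Hence $D\le8\eta$ for $\eta\le\frac14$. As $\widehat\lambda\ge\sigma$, the right side of (17) is $O(\eta)$. Proposition 3.2 completes the proof. ∎

### C.2 Proof of Theorem 4.4

**The laws.** For small $g,w>0$, put $a=g\sqrt w$ and $\Lambda=\log(1/w)$. Let $P_z$ be supported on $\{-a,a,1\}$, with
$$P_z(-a)=\tfrac12e^{-\Lambda a}\Big(m+wz_2+\frac{wz_1}a\Big),\qquad P_z(a)=\tfrac12e^{\Lambda a}\Big(m+wz_2-\frac{wz_1}a\Big).$$
For fixed $g$ and bounded $z$, the three masses tend to $m/2$, $m/2$ and $1-m$ as $w\to0$. They therefore exceed $p_\wedge$ for small $w$.

Set $c_0=0$ and $c_1=gw/\Lambda$. For $X\sim P_z$, define
$$F_\omega(z,t)=w^{-1}\big[\mathbb Ee^{-(\Lambda+t)X}-me^{-(\Lambda+t)c_\omega}\big].$$
Direct substitution gives
$$\mathbb Ee^{-(\Lambda+t)X}=(m+wz_2)\cosh(at)+wz_1\frac{\sinh(at)}a+wP_z(1)e^{-t}.$$
So, uniformly on compact sets as $w\to0$,
$$F_\omega(z,t)=z_2+\phi(z_1,t)+O(g)+o(1),\qquad\phi(z_1,t)=z_1t+(1-m)e^{-t}.$$

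**The priors.** The unique minimizer of $\phi$ is $t=\log((1-m)/z_1)$. Choose $\mathcal I$ to contain these points in its interior. Then
$$\Gamma(z_1)=z_1\big(\log z_1-1-\log(1-m)\big).$$
Substitute $y=\log z_1-1-\log(1-m)$. The functions $z_1^i\Gamma^j$ become nonzero multiples of $y^je^{(i+j)y}$, which are linearly independent.

Fix $g$ small, depending on $d$. For all small $w$, Lemma A.1 with $\delta_0=1$ gives priors $\nu_0,\nu_1$. For $z\in\operatorname{supp}\nu_\omega$, the convex function $\lambda\mapsto\mathbb Ee^{-\lambda(X-c_\omega)}$ has a local minimum equal to $m$ at a positive $\lambda$. This minimum is global, so (2) gives $\mathcal R(P_z)=c_\omega$.

**The bound.** With $P^\circ=P_{(0,0)}$, we have $\chi^2(P_z\|P^\circ)\lesssim w/g^2$. Condition 3 of Lemma A.2 holds with $C'=3$.

After the map $y\mapsto(y+1)/2$, the robust values differ by $gw/(2\Lambda)$. Choose $w$ so that this difference equals $5\epsilon/(\gamma H)$. Then $w$ is at most $\epsilon\log(1/\epsilon)$ times a constant depending on $d,\sigma,\gamma$. All other transitions in Lemma A.2 are deterministic, so the instances satisfy the condition on $p_\wedge$. That lemma completes the proof. ∎
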